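# THE PRICE OF A UNIVERSAL NOISE FOR ℓ₁ RANDOMIZED SMOOTHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best noise for randomized smoothing depends on the classification task. We determine how much certified radius is lost by fixing the noise in advance. The benchmark is any noise invariant under permutations and sign changes of the coordinates, with arbitrary dependence between coordinates, any base classifier, and the tight certificate. One explicit noise with independent coordinates matches every such benchmark in ℓ₁, at all inputs simultaneously, up to a factor $(\log d)^{1+o(1)}$. We prove that no noise achieves a smaller exponent. In contrast, Laplace and Gaussian noise can lose a factor $d^{3/4}$, and uniform noise a factor $d^{1/2}$. For $\ell_p$ with $1\le p<2$, the optimal loss is $(\log d)^{1/p+o(1)}$.

## 1 INTRODUCTION

Randomized smoothing classifies an input by a vote over noisy copies of it. The vote can be certified for any base classifier. Tight radii are known for Gaussian noise in ℓ₂ (Cohen et al., 2019) and, for two classes, for Laplace noise in ℓ₁ (Teng et al., 2019).

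A tight certificate does not say which noise to use. Teng et al. argue that Laplace noise suits ℓ₁. Their Appendix D compares it with Gaussian noise by asking how much of each a one-dimensional classifier tolerates. They close by suggesting generalized Gaussian noise for $\ell_p$. The underlying question is the following: *if the base classifier is adapted to the noise, which noise certifies the largest radius on a given task?*

Comparisons at equal variance or volume do not answer it, because two noises of equal size can destroy different information. The difficulty lies in dependent coordinates. A dependent noise can preserve joint statistics of the input while hiding every single coordinate, so coordinatewise comparisons do not apply.

We answer the question with all isotropic noises as competitors. Our noise gives each coordinate a random resolution and shows these resolutions to the base classifier. It loses $O(\log d\,(\log\log d)^3)$ in ℓ₁ radius against every competitor. Every fixed noise loses $\Omega(\log d/(\log\log d)^2)$ against some competitor. The standard noises lose powers of $d$.

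## 2 RELATED WORK

**Choice of noise.** Lecuyer et al. (2019) and Teng et al. (2019) certify ℓ₁ with Laplace noise. The closest optimality result is due to Yang et al. (2020): cubic level sets are best for infinitesimal ℓ₁ radii when the volumes of the level sets are fixed. Levine & Feizi (2021) improve and derandomize uniform smoothing. In differential privacy, Wei et al. (2026) study the asymptotic optimality of Gaussian noise at fixed mean squared error. These works do not compare noises on every task. Showing the classifier which coordinates were corrupted appears in Levine & Feizi (2020) and Scholten et al. (2023).

**Comparison of channels.** Noise that acts independently on the coordinates can be compared with random erasure (Samorodnitsky, 2016; Polyanskiy & Wu, 2017). Those arguments use tensorization, which is unavailable here. We combine a Lindeberg replacement with the pinning method of Montanari (2008) and Raghavendra & Tan (2012). We also borrow three devices from harmonic analysis: Rubio de Francia's iteration, the Fefferman–Garsia martingale estimate, and Cotlar's almost orthogonality.

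## 3 PRELIMINARIES

Fix $p\in[1,2)$, a tolerance $\gamma\in(0,0.1]$ and a dimension $d\ge16$. Constants $c,C$ and those hidden in $\lesssim$ depend only on $p$ and $\gamma$.

**Definition 1 (Noise)** A noise is a random pair $(\zeta,Z)$, with a seed $\zeta$ and $Z\in\mathbb R^d$. It has a density $\mu$ with respect to a probability measure on seeds times Lebesgue measure. A base classifier $f$ is a possibly random function of $(\zeta,x+Z)$ with finitely many classes. The noise is *isotropic* if the signed permutations act on seeds, preserving their measure, and $\mu(g\zeta,gz)=\mu(\zeta,z)$ for each signed permutation $g$.

We suppress the seed. Integrals $dz$ include it, and translations leave it unchanged. Isotropic noises include all symmetric i.i.d. densities, all densities that are functions of some $\ell_q$ norm, and any density after a public random signed permutation.

**Definition 2 (Certificate)** Consider all base classifiers whose class probabilities at $x$ are each within $\gamma$ of those of $f$. The pair $(\mu,f)$ *certifies $c_A$ at $x$ with radius $R$* if, for all of them, $c_A$ is a most likely class at every $x+\delta$ with $\|\delta\|_p\le R$.

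This is the tight certificate when class probabilities are known to accuracy $\gamma$. It holds whenever $c_A$ has probability at least $0.9$ and all these shifts move $\mu$ by at most $1/4$ in total variation.

A *task* is a labelled subset of $\mathbb R^d$. A noise *solves it at radius $R$* if a single base classifier certifies all its labels with radius $R$.

**Definition 3 (Multiscale noise)** Let $a_t=\rho2^{-t}$ for $t\in\mathbb Z$. The seed of $\mathcal M(\rho)$ consists of independent levels $L_i^*$ with $\mathbb P(L_i^*\ge j)=2^{-pj}$ for $j\ge0$. Its coordinates are $Z_i=a_{L_i^*}B_i$, where the $B_i$ are independent and each is a sum of three independent uniform variables on $[-1,1]$.

The square root of the density of $B_i$ is Lipschitz and compactly supported. Hence the squared Hellinger distance between $\mathcal M(\rho)$ and its shift by $\delta$ is at most
$$C\sum_i\sum_{j\ge0}2^{-pj}\min(1,\delta_i^2/a_j^2)\lesssim(\|\delta\|_p/\rho)^p.\tag{1}$$
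So class probability $0.9$ certifies radius $c\rho$.

A competing noise need not be smooth. The next lemma, proved in Appendix A, replaces it by a smooth one.

**Lemma 3.1 (Regularization).** *Let $\Pi$ be a finite symmetric measure on $\mathbb R$ with $d\int|u|^p\Pi(du)\le\gamma R^p/16$, and put*
$$|D\psi|^2(z)=\sum_l\int|\psi(z+ue_l)-\psi(z)|^2\,\Pi(du).$$
*Suppose that $\mu$ admits some certificate of radius $R$. Then there is a noise $\mu^\circ$, isotropic if $\mu$ is, such that:*

1. *$|D\sqrt{\mu^\circ}|^2\le C\mu^\circ$ almost everywhere.*
2. *For all $f$ and $x$, if $(\mu,f)$ certifies $c_A$ at $x$ with radius $R$, then under $(\mu^\circ,f)$ the probability of $c_A$ at $x$ exceeds that of every other class by at least $\gamma/16$.*

## 4 MAIN RESULTS

### 4.1 One noise for all tasks

**Theorem 1** *For every $R>0$ there is $\rho=\rho(d,p,\gamma,R)$ with the following property. For every isotropic noise $\mu$ and base classifier $f$, there is a base classifier $f^*$ such that, whenever $(\mu,f)$ certifies a class at a point with radius $R$, the pair $(\mathcal M(\rho),f^*)$ certifies the same class there with radius*
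$$\frac{cR}{\big(\log d\,(\log\log d)^3\big)^{1/p}}.\tag{2}$$

**Some Remarks:**

1. On every data distribution, the certified accuracy of $f^*$ at radius (2) is at least that of $f$ at radius $R$.
2. The constant does not depend on the number of classes or on the range of the inputs.
3. The classifier $f^*$ comes from a minimax argument. We do not claim that it can be computed efficiently.

**Proof sketch:** (Appendix B gives the full proof.)

1. *How can a dependent noise be compared with an independent one?* We remove the input coordinates one at a time and leave the noise intact. At the end the observation is independent of the input.
2. *Why does one removal lose little?* By symmetry, the removed coordinate can be placed in any empty position with either sign. A reflection identity then bounds the loss by the roughness of the noise times the influence of that coordinate. Random observations at all resolutions make most influences small.
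3. *Why is only one logarithm lost?* There are about $\log d$ resolutions, and their contributions are almost orthogonal.

### 4.2 The logarithm is necessary

**Theorem 2 (tightness)** *For large $d$, every $R>0$ and every noise $\mu$, isotropic or not, there is a binary task that some isotropic noise solves at radius $R$, but that $\mu$ does not solve at radius*
$$CR\left(\frac{(\log\log d)^2}{\log d}\right)^{1/p}.$$

**Proof sketch:** (Appendix C gives the full proof.) We store one bit at each resolution and split the resolutions into random blocks. The label is the parity of any one block. A tailored noise reads one random block, so an attacker must corrupt many blocks. A noise chosen in advance must read a constant fraction of all resolutions.

### 4.3 Method comparison

**Theorem 3** *Give label $b\in\{0,1\}$ to the points of $(2\mathbb Z+b)^d$. Multiscale noise solves this task at radius $cd^{1/p}$. For every scale $\lambda$ and every $q\in[1,2]$, the noise with density proportional to $\exp(-\|z/\lambda\|_q^q)$ solves it at radius at most $Cd^{1/4}$. Uniform noise on $[-\lambda,\lambda]^d$ solves it at radius at most $Cd^{1/2}$.*

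The proof is in Appendix D. In particular, the generalized Gaussian with $q=p$ loses a power of $d$ in $\ell_p$.

Table 1: Worst-case loss in ℓ₁ radius against the best isotropic noise

| Noise | Loss, up to constants |
|---|---|
| Laplace or Gaussian | at least $d^{3/4}$ |
| Uniform | at least $d^{1/2}$ |
| Multiscale | at most $\log d\,(\log\log d)^3$ |
| Any noise fixed before the task | at least $\log d/(\log\log d)^2$ |

## 5 CONCLUSION

Among isotropic noises, dependence between coordinates and tuning to the task together gain a factor $(\log d)^{1+o(1)}$ in ℓ₁ radius over multiscale noise, and no more. The results are information-theoretic, and we report no experiments. The powers of $\log\log d$, the case $p\ge2$, and the efficient training of $f^*$ are not settled here.

## A PROOF OF LEMMA 3.1

Suppose $c_A$ is certified at $x$, and let $c_B$ be another class. Let $f_A(z),f_B(z)$ be the probabilities that $f$ returns them on $x+z$. Put $\mu_\delta=\mu(\cdot-\delta)$ and $\Gamma=2/\gamma$.

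**Step 1: using the certificate.** Let $\|\delta\|_p\le R$. The set $E=\{\mu_\delta>\Gamma\mu\}$ has $\mu$-mass at most $\gamma/2$. Change $f$ so that it returns $c_B$ on $x+E$, and overrides its answer by $c_B$ with probability $\gamma/2$ elsewhere. Class probabilities at $x$ move by at most $\gamma$. Definition 2 gives
$$(1-\tfrac\gamma2)\int_{E^c}f_A\mu_\delta\ge\tfrac\gamma2+(1-\tfrac\gamma2)\int f_B\mu_\delta.$$
Hence
$$\int f_A\min(\mu_\delta,\Gamma\mu)-\int f_B\mu_\delta\ge\gamma/2.\tag{3}$$

**Step 2: smoothing the level sets.** Let $\delta$ have independent compound Poisson coordinates with jump measure $\Pi$. Since $p\le2$ and $\Pi$ is symmetric, $\mathbb E\|\delta\|_p^p\le d\int|u|^p\Pi(du)$. So $\mathbb P(\|\delta\|_p>R)\le\gamma/16$, and the left side of (3) has mean at least $3\gamma/8$.

With $\eta=\gamma^2/32$, define
$$v_h(z)=\mathbb P(\mu(z-\delta)>h),\qquad\mu_1=\int_0^\infty(\sqrt{v_h}-\eta)_+^2\,dh.$$
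For $v\in[0,1]$ we have $v-2\eta\le(\sqrt v-\eta)_+^2\le v$. Integrating the lower bound over $h\le\Gamma\mu(z)$ gives
$$\mathbb E\min(\mu_\delta,\Gamma\mu)-2\eta\Gamma\mu\le\mu_1\le\mathbb E\mu_\delta.$$
Thus $\int\mu_1\le1$ and $\int(f_A-f_B)\mu_1\ge\gamma/4$.

By Plancherel, $\int|D\psi|^2=\int\Omega|\hat\psi|^2$, where $\Omega(\xi)=\sum_l\int|e^{iu\xi_l}-1|^2\Pi(du)$. The characteristic function of $\delta$ is $e^{-\Omega/2}$. Since $\Omega e^{-\Omega}\le1$, the integral $\int|Dv_h|^2$ is at most the measure of $\{\mu>h\}$. The map $v\mapsto(\sqrt v-\eta)_+$ is $1/(2\eta)$-Lipschitz. The triangle inequality in $L^2(dh)$ therefore gives $\int|D\sqrt{\mu_1}|^2\le1/(4\eta^2)$.

**Step 3: a pointwise bound.** Let $\psi$ be the Fourier projection of $\sqrt{\mu_1}$ onto $\{\Omega\le K\}$. For a large constant $K$, we have $\|\psi^2-\mu_1\|_1\le\gamma/16$.

Regard $D\psi$ as a Hilbert-valued function, indexed by $(l,u)$. Iterating gives $\int|D^n\psi|^2\le K^n$. Put $\theta=\gamma/(32K)$ and
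$$\mu_2=\sum_{n\ge0}\theta^n|D^n\psi|^2.$$
The terms with $n\ge1$ have total mass at most $\gamma/16$. By the triangle inequality,
$$|D\sqrt{\mu_2}|^2\le\sum_n\theta^n|D^{n+1}\psi|^2\le\mu_2/\theta.$$
Also $\int(f_A-f_B)\mu_2\ge\gamma/8$ and $\int\mu_2\le2$. Take $\mu^\circ=\mu_2/\int\mu_2$. The construction does not involve $f$ or $x$, and it preserves isotropy. ∎

## B PROOF OF THEOREM 1

### B.1 Reduction to an estimation inequality

Write $\mathrm{mmse}(F|V)=\mathbb E|F-\mathbb E[F|V]|^2$, where $|\cdot|$ is the Euclidean norm. For $\kappa\in(0,1/2)$, put
$$J=\lceil\log_2(d^2/\kappa)\rceil,\qquad\Lambda=\log(J/\kappa),\qquad t_0=-\lceil\log_2(2J^2/\kappa)\rceil.$$
Indices $t$ range over $t_0,\dots,J$, and indices $j,k$ over $0,\dots,J$. Let $\varphi_t$ be the Laplace density of scale $2a_t$, and put
$$\omega_t=2^{pt}+J\min(1,2^{pt}).$$
Call a noise $\mu$ *$\kappa$-regular* if, almost everywhere,
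$$\sum_l\sum_t\omega_t\int\big(\sqrt{\mu(z+ue_l)}-\sqrt{\mu(z)}\big)^2\varphi_t(u)\,du\le d\kappa\,\mu(z).\tag{4}$$

**Proposition B.1.** *There is a fixed random post-processing $O$ of the multiscale observation of $x$ with the following property. Let $x$ have any finitely supported law, let $F=F(x)$ satisfy $|F|\le1$, and let $Z$ be an independent isotropic $\kappa$-regular noise. Then*
$$\mathrm{mmse}(F|O)\le\mathrm{mmse}(F|O,x+Z)+C\kappa\Lambda^2.$$

**Proof of Theorem 1.** We have $\sum_t\omega_ta_t^p\lesssim\rho^pJ\Lambda$. Take $\rho^p=c\kappa R^p/(J\Lambda)$. Then Lemma 3.1 applies with $\Pi=\frac C{d\kappa}\sum_t\omega_t\varphi_t$, and $\mu^\circ$ is $\kappa$-regular. Let $F(x)$ be the vector of class probabilities of $(\mu^\circ,f)$.

Averaging the votes on $n$ independent copies of $x+Z$, with $Z\sim\mu^\circ$, estimates $F$ with mean squared error at most $1/n$. Apply Proposition B.1 to each copy, conditionally on the earlier ones. This gives
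$$\mathrm{mmse}(F|O)\le1/n+Cn\kappa\Lambda^2.$$
Take $n$ to be a large constant and then $\kappa=c'/(\log\log d)^2$ with $c'$ small. The right side is at most $\gamma^2/6000$ for every finitely supported law of $x$.

Simplex-valued functions of the multiscale observation form a weak-* compact convex set. The risk at each $x$ is convex and lower semicontinuous on this set, and the average risk is linear in the law of $x$. Sion's (1958) minimax theorem lets us exchange the minimum and the supremum. We obtain one estimator $\tilde F$ with risk at most $\gamma^2/6000$ at every $x\in\mathbb R^d$.

Let $f^*$ return the index of a largest entry of $\tilde F$. At a certified point, the entry of $c_A$ in $F$ leads by $\gamma/16$. By Markov's inequality, $f^*$ errs there with probability at most $512/6000<0.1$. By (1) it certifies radius $c\rho$, which is (2). ∎

### B.2 Removing one coordinate at a time

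The variable $B_i$ has the law of $B_i/2$ plus half a sum of three independent signs. So, independently for each $i$, there is a chain $T_{i,j}$ with $T_{i,j}-x_i\sim a_jB_i$, in which $T_{i,j}$ is $T_{i,j+1}$ plus independent noise. Note that $|T_{i,j}-x_i|\le3a_j$. Write $\chi=(x,T)$.

Draw ranks $q_i$, times $\tau_i$ and a time $\tau$, all independent and uniform on $[0,1]$. Draw levels $L_i\le J$ independently, with
$$\mathbb P(L_i>j\mid q_i)=\min\big(1,\,2^{-p(j+1)}/(2\sqrt{q_i})\big)\qquad(j<J).$$
Put $L_i(\tau)=L_i\mathbf 1[\tau_i\le\tau]$. Let $O$ consist of these auxiliary variables and all $T_{i,j}$ with $j\le L_i(\tau)$. Since $\mathbb P(L_i\ge j)\le2^{-pj}$, we can couple $L_i\le L_i^*$. So $O$ is a post-processing of the multiscale observation.

Let $M_q=\{i:q_i\le q\}$. Fix $q\ge\kappa/d$ and condition on $M_q=M\ne\emptyset$. Put
$$Y=x\mathbf 1_{M^c}+Z,\qquad\lambda_t=\min(1,2^{pt})+8\cdot2^{pt}\sqrt q.$$
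The levels remain independent. For $i\in M$ and $j<J$ we have $\mathbb P(L_i>j)\ge1/\lambda_j$. Also $\lambda_J\ge d$.

Let $\varepsilon_t=\iint(\sqrt{\mu(z+ue_l)}-\sqrt{\mu(z)})^2\varphi_t(u)\,du\,dz$. By isotropy this does not depend on $l$, so (4) gives $\sum_t\omega_t\varepsilon_t\le\kappa$. Define
$$\bar\varepsilon_t=\varepsilon_t+\frac\kappa{J\omega_t},\qquad\Lambda_t=1+\log_+\min\Big(\frac{J\omega_t}\kappa,\frac{Jd}{|M|}\Big),\qquad c_t=\lambda_t\bar\varepsilon_t\Lambda_t.$$
Since $2^{pt}\le\omega_t\le2J2^{pt}$, we have
$$\sum_t\omega_t\bar\varepsilon_t\lesssim\kappa,\quad\bar\varepsilon_{t_0}\ge1,\quad\Lambda_t\lesssim J,\quad\bar\varepsilon_k\lesssim J^22^{p(t-k)}\bar\varepsilon_t,\quad\lambda_j\le2^{p(j-t)}\lambda_t\ \ (t\le j).\tag{5}$$

For $i\in M$, let $C_j$ be the $\sigma$-field generated by $T_{i,0},\dots,T_{i,j}$ and the part of $O$ that concerns the other coordinates. Let $C_{J+1}=\sigma(\chi)$. Conditional expectations are always formed with the auxiliary variables held fixed. Put
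$$\mathrm{gain}_i(j_0)=\mathrm{mmse}(F|C_{j_0},Y)-\mathrm{mmse}(F|C_{j_0},Y+x_ie_i).$$

**Proposition B.2.** *For each $j_0\in\{0,\dots,J\}$, we have $\sum_{i\in M}\mathbb E\,\mathrm{gain}_i(j_0)_+\lesssim\log J\sum_tc_t$.*

**Proof of Proposition B.1.** Starting from $x+Z$, remove the $x_i$ in increasing order of rank. The final observation is $Z$, which is independent of $(F,O)$. So it suffices to bound the total increase in mmse.

Ranks below $\kappa/d$ contribute at most $\kappa$. Given $q_i=q$, the removal of $x_i$ costs at most $\mathrm{gain}_i(0)_++\mathrm{gain}_i(L_i)_+$, with $M=M_q\cup\{i\}$. Here $L_i$ is independent of the function $\mathrm{gain}_i$, and its law does not depend on $i$. Since $\mathbb P(i\in M_q)=q$, Proposition B.2 bounds the remaining cost by
$$C\log J\sum_t\bar\varepsilon_t\int_{\kappa/d}^1\lambda_t\,\mathbb E[\Lambda_t\mathbf 1_{M_q\ne\emptyset}]\,\frac{dq}q.$$

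For the first summand of $\lambda_t$, use $\Lambda_t\lesssim\Lambda+t_+$. Its integral is $\lesssim J\min(1,2^{pt})(\Lambda+t_+)\lesssim\omega_t\Lambda$.

For the second summand, use $\mathbb E[\mathbf 1_{M_q\ne\emptyset}\,d/|M_q|]\le2/q$ and Jensen's inequality. Its integral is $\lesssim2^{pt}\int_0^1q^{-1/2}\log(J/q)\,dq\lesssim\omega_t\Lambda$.

By (5), the total is $O(\kappa\Lambda^2)$. ∎

### B.3 Pinning estimates

Quantities below depend on a coordinate $i\in M$ and a position $l\in M$. For a scalar $u$, we write $y+u$ for $y+ue_l$. Define the Hilbert norm
$$[\![A]\!]^2=\sum_{i\in M}\frac1{|M|}\sum_{l\in M}\mathbb E|A|^2.$$

Let $b_t(u)=1/(\pi a_t\cosh(u/a_t))$. Then $|b_t'|\le b_t/a_t$, $|b_t''|\le b_t/a_t^2$ and $b_t*b_t\lesssim\varphi_t$. Let $Y_t$ be $Y$ plus an independent shift in position $l$ with density $b_t$. Define
$$X_j=\mathbb E[F|C_{j+1},Y]-\mathbb E[F|C_j,Y].$$
Define $X_{j,t}$ in the same way with $Y_t$ in place of $Y$, and put $U_{j,t}=X_j-X_{j,t}$. We use versions of conditional means that are bounded by $1$ everywhere.

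Let $\nu_x(y)=\mu(y-x\mathbf 1_{M^c})$. For $C\subset\sigma(\chi)$, let $m_C(y)=\mathbb E[\nu_x(y)|C]$ and
$$H_t(C)=\min\left(1,\ \frac{\int\mathbb E\big[(\sqrt{\nu_x(y+u)}-\sqrt{\nu_x(y)})^2\,\big|\,C\big]\varphi_t(u)\,du}{m_C(y)}\right)\Bigg|_{y=Y}.$$
Bayes' rule and (4) give
$$\mathbb E[H_t(C')|C,Y]\le H_t(C)\ \text{ for }C\subset C',\qquad\mathbb EH_t(C)\le\varepsilon_t,\qquad\sum_lH_t(C)\le d\kappa/\omega_t.\tag{6}$$
Put $H^*_{t,j}=H_t(C_{\min(t_+,j)})+H_t(C_j)+H_t(C_{j+1})$.

**The pinning principle.** Start from all $T_{i,0}$. Visit the coordinates in increasing order of $\tau_i$, and reveal $T_{i,1},\dots,T_{i,L_i}$ one at a time. When $i$ is visited, the levels revealed at the other coordinates have the same law as in $O$ and are independent of $L_i$. The step from $C_j$ to $C_{j+1}$ occurs when $L_i>j$, which has probability at least $1/\lambda_j$.

Consequently, for any nonnegative cost assigned to steps, $\sum_{j<J}\lambda_j^{-1}\sum_{i\in M}\mathbb E[\text{cost of }C_j\to C_{j+1}]$ is at most the expected total cost along this filtration. For $j=J$, use $\lambda_J\ge d$ and the filtration $C_0,\dots,C_{J+1}$. It therefore suffices to bound total costs along an arbitrary finite filtration $(\mathcal C_n)$ in $\sigma(\chi)$.

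We use two elementary facts for this.

- If $g_n$ is a martingale with $|g_n|\le1$, and $\Xi_n\ge0$ is adapted and increasing, then
$$\mathbb E\sum_n\Xi_n|\Delta g_n|^2\le5\,\mathbb E\sup_n\Xi_n.\tag{7}$$
Indeed, sum by parts and note that $\sum_{m\ge n}|\Delta g_m|^2$ has conditional mean at most $5$ at time $n$.
- By Doob's weak inequality, a supermartingale with values in $[0,A]$ and mean at most $\varepsilon$ satisfies
$$\mathbb E\sup\le\varepsilon\,(1+\log_+(A/\varepsilon)).\tag{8}$$

**Lemma B.3.** *For all $t$ and $k$:*

(a) $\sum_j\lambda_j^{-1}[\![\sqrt{H^*_{t,j}}\,X_j]\!]^2\lesssim\bar\varepsilon_t\Lambda_t$.

(b) $\sum_j\lambda_j^{-1}[\![U_{j,t}]\!]^2\lesssim\bar\varepsilon_t\Lambda_t$.

(c) $[\![\sqrt{H^*_{k,j}}\,X_{j,t}]\!]^2\lesssim J^3\bar\varepsilon_k\lambda_j$ *for every $j$.*

**Proof of (a).** Since $X_j$ does not depend on $l$, average over $l$ first. By (6), the average of $H_t(\mathcal C_n)$ is a supermartingale for $(\mathcal C_n,Y)$. Its mean is at most $\bar\varepsilon_t$, and it is bounded by $\min(1,d\kappa/(\omega_t|M|))$. Apply (7) to its running maximum, and then (8).

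**Proof of (b).** Let $P$ be the law of $(\chi,Y,Y_t)$. Let $P^-$ be the law obtained by redrawing $Y$ as $Y_t$ plus a fresh $b_t$ shift. By convexity of the squared Hellinger distance and $b_t*b_t\lesssim\varphi_t$, their squared Hellinger distance is $O(\varepsilon_t)$.

Put $\bar P=(P+P^-)/2$ and $\beta=dP/d\bar P-1$, so that $\bar{\mathbb E}\beta^2\lesssim\varepsilon_t$. Let $B(C)$ and $N(C)$ be the $\bar P$-conditional means of $\beta$ and $\beta F$ given $(C,Y,Y_t)$. With $g=\mathbb E[F|C,Y]$ and $g_t=\mathbb E[F|C,Y_t]$, Bayes' rule gives $(1+B)g-(1-B)g_t=2N$. Taking increments from $C_j$ to $C_{j+1}$,
$$|U_{j,t}|\le2|\Delta N|+2|\Delta B|+|B(C_j)|\,(2|X_j|+|U_{j,t}|).$$
On $G=\{|B(C_j)|\le1/2\}$ the last term can be absorbed. Therefore
$$\mathbf 1_G|U_{j,t}|^2+\mathbf 1_{G^c}|X_j|^2\lesssim|\Delta N|^2+|\Delta B|^2+B(C_j)^2|X_j|^2.\tag{9}$$
The total cost of the right side is $O(\varepsilon_t)$. This follows from $P\le2\bar P$, orthogonality of martingale increments, (7), and Doob's $L^2$ inequality.

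It remains to treat $\mathbf 1_{G^c}|X_{j,t}|^2$. Put $\bar m_C=(m_C*b_t)(Y_t)$, so that $B(C)=(m_C(Y)-\bar m_C)/(m_C(Y)+\bar m_C)$. Let
$$\varrho(C)=\int\Big(\sqrt{m_C(Y_t+u)/\bar m_C}-1\Big)^2b_t(u)\,du,\qquad\varrho=\varrho(C_j)+\varrho(C_{j+1}).$$
Condition on $(C_{j+1},Y_t)$. The event that $|B(C_j)|$ or $|B(C_{j+1})|$ exceeds $1/2$ has $P^-$-probability $O(\varrho)$, by Markov's inequality. Its $P$-probability is also $O(\varrho)$, because $P(E)\le2P^-(E)+2\varrho(C_{j+1})$ for every event $E$.

Let $G'\subset G$ be the event that neither exceeds $1/2$ and that $|Y-Y_t|\le10a_t$. If $\varrho\le c_0$ for a small absolute constant $c_0$, then $G'$ has conditional probability at least $1/2$.

On $G'$ we have $\varrho\lesssim H^*_{t,j}$. To see this, note that $\varrho(C)\le2$, and that $\varrho(C)\bar m_C$ is at most twice the variance of $\sqrt{m_C(Y_t+u)}$ for $u\sim b_t$. Bound this variance by the second moment about $\sqrt{m_C(Y)}$. Then use $\bar m_C\ge m_C(Y)/3$, the bound $b_t(u+Y-Y_t)\lesssim\varphi_t(u)$, and convexity.

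Since $X_{j,t}$ and $\varrho$ are determined by $(C_{j+1},Y_t)$, it follows that
$$\mathbb E\mathbf 1_{G^c}|X_{j,t}|^2\lesssim\mathbb E\mathbf 1_{\varrho>c_0}|X_{j,t}|^2+\mathbb EH^*_{t,j}|X_j|^2+\mathbb E\mathbf 1_G|U_{j,t}|^2.$$
The last two terms are covered by (a) and (9). For the first, convexity bounds $\varrho(\mathcal C_n)$ by the martingale $\mathbb E[\varrho(C_{J+1})|\mathcal C_n,Y_t]$, whose mean is $O(\varepsilon_t)$. Apply (7) with $\Xi_n$ the indicator that this martingale has exceeded $c_0/2$ by time $n$.

**Proof of (c).** The total cost is at most $3\,\mathbb E[S\sup_nH_k(\mathcal C_n)]$, where $S$ is the sum of squared increments of $\mathbb E[F|\mathcal C_n,Y_t]$. Burkholder's (1988) inequality says that $\|\sqrt S\|_r\le(r-1)\|g_{\rm last}\|_r$ for Hilbert-valued martingales $g$ and $r\ge2$. So $\|S\|_J\le4J^2$.

By (8), $\mathbb E\sup_nH_k(\mathcal C_n)\lesssim J\bar\varepsilon_k$. Apply Hölder's inequality with exponent $J$, using $H_k\le1$ and $\bar\varepsilon_k\ge2^{-CJ}$. ∎

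### B.4 Replicas

For each $j$, draw a replica $\chi^j=(x^j,T^j)$ from the law of $\chi$ given $(C_j,Y)$. The replicas and the $Y_t$ are conditionally independent given $(\chi,Y)$. Put $\alpha_j=x_i-x_i^j$. Both inputs are consistent with $T_{i,j}$, so $|\alpha_j|\le6a_j$.

For a variable $A$ with first index $j$, let $A'$ be its value with $\chi^j$ in place of $\chi$, and put $\hat A=|A|+|A'|$.

Given $\chi,\chi^j,\chi^k$, the density of $Y$ is proportional to
$$W=\nu_x\prod_{n\in\{j,k\}}\frac{\nu_{x^n}}{m_{C_n}},$$
where $0/0=0$, and the product has one factor if $j=k$. Define the pseudometric
$$\vartheta(y,y')=\min\Big(1,\sum_h|\log h(y)-\log h(y')|\Big).$$
Here $h$ ranges over the functions $\nu_x,\nu_{x^n},m_{C_n}$ in $W$, and two zero values are at distance $0$. Then $|W(y)-W(y')|\le\vartheta(y,y')\max(W(y),W(y'))$. Put
$$\eta_{k,j}=\vartheta(Y,Y+\alpha_k)+\vartheta(Y,Y-\alpha_k).$$

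**Lemma B.4.** *We have $\sum_j\lambda_j^{-1}[\![\eta_{k,j}\hat X_j]\!]^2\lesssim\bar\varepsilon_k\Lambda_k$. For $t\le k$, we have $[\![\eta_{k,j}\hat X_{j,t}]\!]^2\lesssim J^3\bar\varepsilon_k\lambda_j$.*

**Proof.** We first show that, for $t\le k$,
$$\mathbb E\,\eta_{k,j}^2\hat X_{j,t}^2\lesssim\mathbb E\,H^*_{k,j}|X_{j,t}|^2.\tag{10}$$
If $\vartheta(y,y+u)<1$, then $W(y)\le eW(y+u)$. So in all cases
$$W(y)\vartheta(y,y\pm\alpha_k)^2\le2W(y)\vartheta(y,y+u)^2+2eW(y+u)\vartheta(y+u,y\pm\alpha_k)^2.$$
Condition on $\chi$, the two replicas and $Y_t$. This fixes $\hat X_{j,t}$, and the density of $Y$ on its line is proportional to $W(y)b_t(y-Y_t)$. Shifts of size $O(a_k)$ change $b_t$ by a bounded factor. Integrate the last inequality against $b_t$ and average over $|u|\le6a_k$. This replaces $\eta_{k,j}^2$, up to a constant, by $\int\vartheta(Y,Y+u)^2\varphi_k(u)\,du$.

We have $\min(1,|\log v|)\lesssim|\sqrt v-1|$. So the last integral is bounded by a constant times a sum of at most five terms: $H_k(C_j)$, $H_k(C_k)$, and $H_k(C_{J+1})$ evaluated at each of $\chi,\chi^j,\chi^k$.

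For the factor $|X_{j,t}|^2$, condition on $(C_{j+1},Y,Y_t)$. By (6), each of the five terms has conditional mean at most $H^*_{k,j}$. For $|X'_{j,t}|^2$, condition on the replica's copy of $C_{j+1}$ instead. This proves (10).

The second claim now follows from Lemma B.3(c). For the first, use (10) with $t=k$, and use $X_j=X_{j,k}+U_{j,k}$ on both sides:
$$\mathbb E\,\eta_{k,j}^2\hat X_j^2\lesssim\mathbb EH^*_{k,j}|X_j|^2+\mathbb E|U_{j,k}|^2.$$
Now apply Lemma B.3(a) and (b). ∎

### B.5 Proof of Proposition B.2

Sums over $j$ and $k$ now run from $j_0$ to $J$.

Given $\chi$, the law of $Y$ is invariant under signed permutations of $M$. So observing $Y+x_ie_i$ is equivalent to observing $Y+sx_ie_l$, for any $l\in M$ and either sign $s$. Let $G_s$ be the posterior mean of $F$ given $C_{j_0}$ and this observation. Put
$$r_s=G_s(Y+sx_i)-\mathbb E[F|C_{j_0},Y],\qquad r=r_++r_-,\qquad S=\mathbb E|r_+|^2+\mathbb E|r_-|^2.$$
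Since $F-\mathbb E[F|C_{j_0},Y]=\sum_jX_j$, expanding squares and averaging over $s$ gives
$$\mathrm{gain}_i(j_0)=\sum_j\mathbb E\langle X_j,r\rangle-S/2.\tag{11}$$

**Step 1: splitting off high frequencies.** Put
$$\bar X_j=\mathbb E[X_{j,j}|\chi,Y],\qquad A_1=\sum_j\big(X_j-\bar X_j+\mathbb E[\bar X_j|C_j,Y]\big).$$
The summands are martingale differences for $(C_j,Y)$, and their $L^2$ norms are at most those of $U_{j,j}$. By Lemma B.3(b), $[\![A_1]\!]^2\lesssim\sum_tc_t$.

Let $K_{j,t}(y)=\mathbb E[X_{j,t}-X'_{j,t}|\chi,\chi^j,Y=y]$. This is the convolution of a bounded function with $b_t$, so it is defined for all $y$. Write $K_j=K_{j,j}$. Then
$$\sum_j\mathbb E\langle X_j,r\rangle=\mathbb E\langle A_1,r\rangle+\tfrac12\sum_j\mathbb E\langle K_j(Y),r-r'\rangle,$$
where, in the $j$-th term, $r'$ is evaluated at $\chi^j$.

**Step 2: reflection.** Fix $j$, and put $\Phi(y)=G_+(y+x_i)-G_-(y-x_i^j)$. Then
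$$\Phi(Y)=r_+-r'_-,\qquad\Phi(Y-\alpha_j)=r'_+-r_-.$$
Hence $r-r'=\Phi(Y)-\Phi(Y-\alpha_j)$. Condition on $\chi,\chi^j$, and let $w\propto\nu_x\nu_{x^j}/m_{C_j}$ be the density of $Y$. A change of variables gives
$$\begin{aligned}\int w\langle K_j,\Phi-\Phi(\cdot-\alpha_j)\rangle={}&\int w(y)\,\langle K_j(y)-K_j(y+\alpha_j),\Phi(y)\rangle\,dy\\&+\int\big(w(y)-w(y+\alpha_j)\big)\langle K_j(y+\alpha_j),\Phi(y)\rangle\,dy.\end{aligned}$$

Exchanging $\chi$ and $\chi^j$ preserves their joint law with $Y$, and changes the signs of $K_j$ and $\alpha_j$. So the first integral has mean
$$\sum_{s=\pm}\mathbb E\langle K_j(Y)-K_j(Y+s\alpha_j),r_s\rangle.$$

In the second integral, bound the difference of weights by $\vartheta(y,y+\alpha_j)(w(y)+w(y+\alpha_j))$. The quantity $|K_j(y+\alpha_j)|$ is at most a constant times the conditional mean of $\hat X_{j,j}$, at either $Y=y$ or $Y=y+\alpha_j$. Use both formulas for $\Phi$ and the same exchange. The mean of the second integral is then $\lesssim\mathbb E[\eta_{j,j}\hat X_{j,j}(|r_+|+|r_-|)]$.

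Define
$$A_2=\sum_j\eta_{j,j}\hat X_{j,j},\qquad A_s=\sum_j\big(K_j(Y)-K_j(Y+s\alpha_j)\big)\quad(s=\pm).$$
Apply Cauchy–Schwarz in (11), and maximize over $S$. This gives
$$\mathrm{gain}_i(j_0)_+\lesssim\mathbb E\big(|A_1|^2+A_2^2+|A_+|^2+|A_-|^2\big).$$
This holds for every $l\in M$. So it remains to bound $[\![A_2]\!]^2$ and $[\![A_\pm]\!]^2$ by $C\log J\sum_tc_t$.

We will use the matrix $\Theta_{jk}=\min(1,J^{5/2}2^{-|j-k|/2})$. Its row sums, and hence its operator norm, are $O(\log J)$.

**Step 3: the term $A_2$.** Use $\hat X_{j,j}\le\hat X_j+\hat U_{j,j}$. By pointwise Cauchy–Schwarz, $\eta_{k,k}\le\eta_{k,j}$ and Lemma B.4,
$$\Big[\!\!\Big[\sum_j\eta_{j,j}\hat X_j\Big]\!\!\Big]^2\le\sum_k\lambda_k\sum_j\lambda_j^{-1}[\![\eta_{k,j}\hat X_j]\!]^2\lesssim\sum_kc_k.$$

For $j\le k$, the inner product of $\eta_{j,j}\hat U_{j,j}$ and $\eta_{k,k}\hat U_{k,k}$ is at most $2[\![\eta_{k,j}\hat U_{j,j}]\!]\,[\![\hat U_{k,k}]\!]$. By Lemma B.3(b), the squares of these two norms are $O(c_j)$ and $O(c_k)$. By Lemma B.4 and (5), the first square is also $O(J^3\bar\varepsilon_k\lambda_j)=O(J^52^{j-k}c_j)$. So the inner product is $O(\Theta_{jk}\sqrt{c_jc_k})$. This gives the required bound on $A_2$.

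**Step 4: the terms $A_\pm$.** Set $X_{j,t_0-1}=K_{j,t_0-1}=0$, and write $K_j=\sum_{t\le j}(K_{j,t}-K_{j,t-1})$. Fix the offset $n=j-t\ge0$ and the sign $s$. For $j\ge t_0+n$, put
$$Q_j=K_{j,j-n}-K_{j,j-n-1},\qquad E_j(y)=Q_j(y)-Q_j(y+s\alpha_j).$$
Let $V_j(y)$ be the conditional mean of $\hat A$ given $(\chi,\chi^j,Y=y)$, for $A=X_{j,j-n}-X_{j,j-n-1}$.

Differentiating the kernels $b_{j-n}$ and $b_{j-n-1}$ shows that the derivative of $Q_j$ of order $0$, $1$ or $2$ is bounded by $CV_j$, $CV_j/a_{j-n}$ or $CV_j/a_{j-n}^2$, respectively. Also, $V_j$ changes by a bounded factor under shifts of size $O(a_j)$. Hence, for $k\ge j$,
$$|E_j|\lesssim2^{-n}V_j,\qquad|E_j(y)-E_j(y\pm\alpha_k)|\lesssim4^{-n}2^{j-k}V_j(y).$$

Put $\tilde c_j=c_{j-n}+c_{j-n-1}$, with $c_{t_0-1}=0$. Lemma B.3(b), Lemma B.4 and (5) give
$$[\![V_j]\!]^2\lesssim2^{pn}\tilde c_j,\qquad[\![\eta_{k,j}V_j]\!]^2\lesssim J^52^{j-k}\tilde c_j\quad(k\ge j).$$
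When $j-n=t_0$, the first bound uses $\bar\varepsilon_{t_0}\ge1$ and $[\![X_{j,t_0}]\!]^2\lesssim\lambda_j$, which follows from the pinning principle. In particular, $[\![E_j]\!]^2\lesssim2^{-(2-p)n}\tilde c_j$.

For $j<k$, condition on $\chi$ and both replicas, and change variables:
$$\int W\langle E_j,E_k\rangle=\int\big\langle(WE_j)(y)-(WE_j)(y-s\alpha_k),\,Q_k(y)\big\rangle\,dy.$$
The bounds on differences of $W$ and of $E_j$ yield
$$|\mathbb E\langle E_j,E_k\rangle|\lesssim\mathbb E\big[(4^{-n}2^{j-k}+2^{-n}\eta_{k,j})V_jV_k\big].$$
Combine this with the direct bound $[\![E_j]\!]\,[\![E_k]\!]$. The inner product of $E_j$ and $E_k$ for $[\![\cdot]\!]$ is then at most $C2^{-(1-p/2)n}\Theta_{jk}\sqrt{\tilde c_j\tilde c_k}$ in absolute value. Therefore
$$\Big[\!\!\Big[\sum_jE_j\Big]\!\!\Big]^2\lesssim2^{-(1-p/2)n}\log J\sum_tc_t.$$
Since $p<2$, the triangle inequality over $n$ gives the required bound on $A_\pm$. This proves Proposition B.2 and completes the proof of Theorem 1. ∎

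## C PROOF OF THEOREM 2

**An averaging fact.** Let $S_0\subset\mathbb R^d$ be a closed subgroup with compact quotient, and let $S_1=S_0+x_1$. Suppose that $|\phi|\le1$, and that $\mathbb E\phi(x+Z)$ is at least $g$ on $S_0$ and at most $-g$ on $S_1$. Average the translates of $\phi$ over growing boxes in $S_0$, and take a weak-* limit. The limit is $S_0$-invariant and satisfies the same inequalities. Hence the laws of $Z$ and $Z+x_1$ modulo $S_0$, seeds included, are at $L^1$ distance at least $2g$.

**The task.** Put $n=\lfloor\log_2d\rfloor-1$, $s=\lceil\log_2n\rceil$ and $m=\lfloor n/s\rfloor$. For $1\le j\le ms$, let $h_j=2^{-j/p}$, and choose disjoint sets $I_j\subset[d]$ of size $2^j$ uniformly at random. Independently, partition $\{1,\dots,ms\}$ uniformly at random into $m$ blocks of size $s$.

A point $x$ has label $b$ if there are bits $\beta_j$ such that:

- $x_i\in h_j(\beta_j+2\mathbb Z)$ for all $j$ and all $i\in I_j$;
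- the bits of each block sum to $b$ modulo $2$.

The other coordinates are arbitrary. The two classes are a subgroup $S_0$ with compact quotient and one of its cosets.

**The tailored noise.** Choose one block uniformly. For each $j$ in it, mark each of the $d$ coordinates with $j$, independently with probability $\min(1,2^{-j}\log(10s))$. The block and the marks form the seed. Add $w_iB_i/7$ to coordinate $i$, where $w_i$ is the smallest $h_j$ among its marks. If it has no marks, let $w_i$ be a large number $A$. This noise is isotropic.

With probability at least $0.9$, every $I_j$ in the chosen block contains a coordinate marked $j$. Rounding these coordinates recovers the label. As in (1), a shift $\delta$ has squared Hellinger distance at most
$$C\frac{\log s}m\sum_i\sum_j2^{-j}\min(1,\delta_i^2/h_j^2)+C\frac{\|\delta\|_2^2}{A^2}\lesssim\frac{\log s}m\|\delta\|_p^p+\frac{\|\delta\|_p^2}{A^2}.$$
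For large $A$, every such task is thus solved at a radius $R$ with $R^p=cm/\log s\gtrsim\log d/(\log\log d)^2$. By rescaling, it suffices to prove the theorem for this $R$.

**The fixed noise.** We show that, for a large constant $r$, the noise $\mu$ fails at radius $r$ on one of these tasks. If $\mu$ admits no certificate of radius $r$, there is nothing to prove. Otherwise apply Lemma 3.1 at radius $r$, with
$$\Pi=\frac{cr^p}{dn}\sum_j2^j\,\mathrm{Laplace}(h_j).$$
The resulting $\psi=\sqrt{\mu^\circ}$ does not depend on the task. Draw $\xi$ with density $|\hat\psi|^2$. Integrating part 1 of the lemma gives
$$\mathbb E\sum_j\frac{2^j}d\,\#\{i:|\xi_i|\ge1/h_j\}\lesssim\frac n{r^p}.$$

Call $j$ *heavy* for $\xi$ if $|\xi_i|\ge1/h_j$ for some $i\in I_j$. Call $\xi$ *bad* if at least half of some block is heavy. The expected number of heavy indices is $O(n/r^p)$. If at most $ms/100$ indices are heavy, the random partition makes $\xi$ bad with probability at most $m2^s100^{-s/2}\le1/n$. So we can fix a task for which the bad frequencies have mass $O(r^{-p}+1/n)$.

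Let $\psi_0$ be $\psi$ with these frequencies removed. Then $\|\psi^2-\psi_0^2\|_1\lesssim(r^{-p}+1/n)^{1/2}$.

Consider a character $e^{i\langle\xi,x\rangle}$ that is trivial on $S_0$ but not on $S_1$. On $I_j$, the numbers $h_j\xi_i/\pi$ are integers. The parity of their sum is constant within each block, and it is odd for at least one block. For every $j$ in that block, some $i\in I_j$ has $|\xi_i|\ge\pi/h_j$. So if $\xi=\xi'+\xi''$, every such $j$ is heavy for $\xi'$ or for $\xi''$, and one of the two is bad.

The Fourier transform of $\psi_0^2$ therefore vanishes at all these characters, for almost every seed. Hence the image of $\psi_0^2$ modulo $S_0$ is invariant under translation by $S_1$.

If $\mu$ solved the task at radius $r$, part 2 of Lemma 3.1 and the averaging fact would give
$$\gamma/8\le2\|\psi^2-\psi_0^2\|_1\lesssim(r^{-p}+1/n)^{1/2}.$$
This is false for large $r$ and $d$. ∎

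## D PROOF OF THEOREM 3

We may assume that $d$ is large. Take $\rho=cd^{1/p}$. Each coordinate has $3a_{L_i^*}<1/2$ with probability at least $(12\rho)^{-p}$. For small $c$, some coordinate has this property with probability at least $0.9$, and rounding it reveals the label. By (1), the certified radius is at least a constant times $d^{1/p}$.

Now suppose that one of the other noises solves the task at scale $\lambda$. A certified class in a binary problem has probability at least $1/2+\gamma$. By the averaging fact of Appendix C, the laws of $Z$ and $Z+(1,\dots,1)$ modulo $2\mathbb Z^d$ are at total variation distance at least $2\gamma$.

For $q\in[1,2]$, the derivative of $e^{-|z|^q}$ has total variation bounded uniformly in $q$. So the characteristic function of $Z_i$ at $\pi k$ is $O((\lambda k)^{-2})$, and the density of $Z_i$ modulo $2$ is $\frac12+O(\lambda^{-2})$. The squared Hellinger distance between the two product laws is then $O(d\lambda^{-4})$. This forces $\lambda\lesssim d^{1/4}$.

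For uniform noise, the density modulo $2$ is $\frac12+O(\lambda^{-1})$. The same argument gives $\lambda\lesssim d^{1/2}$.

Finally, each of these noises certifies radius at most $C\lambda$. Indeed, the half-space $\{y:y_1>x_1+C'\lambda\}$ has probability at most $\gamma$ at $x$ for a large constant $C'$. Relabel it with the other class. That class then has probability greater than $1/2$ at $x+2C'\lambda e_1$. ∎
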